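# A Sharp Threshold for Bringing Federated Averaging to Rest

Claude

*Autonomous unpublished manuscript*

## Abstract

With a fixed client learning rate $\eta$ and $E$ local steps, federated averaging (FedAvg) is biased. It is commonly pictured as converging to the wrong point, by minimizing a surrogate loss. We determine, up to absolute constants, how far this picture holds for non-convex clients. For $L$-smooth losses with gradient heterogeneity $\zeta$, the answer is set by the level $(\eta EL)^2\zeta$. Above this level, the normalized server update is the gradient of an explicit surrogate, and FedAvg makes it small in a number of rounds independent of the dimension $d$. A constant factor below it, every algorithm needs $e^{\Omega(d)}$ rounds, although an exact rest point exists and the global loss is a strongly convex quadratic. The cause is that the continuous-time limit of FedAvg is universal: three fixed clients reproduce any prescribed smooth flow, at every small client learning rate. We also show that FedAvg stalls at the same order on almost every low-rank matrix factorization problem.

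## 1. Introduction

In FedAvg (McMahan et al., 2017), clients take several gradient steps on their own data, and a server moves toward the average of the results. There are two learning rates, one on the clients and one on the server. Server optimizers treat the averaged update as if it were a gradient (Reddi et al., 2021).

Overman and Klabjan (2025) send the server step to zero while keeping the local computation fixed. This gives a stochastic differential equation (SDE) for the server weights. Their Corollary 4.7 treats a constant client rate and a decaying server rate, and bounds the gradient of the global loss by a term that does not vanish. They suggest that server decay alone is insufficient, while noting that their upper bound cannot settle this.

Quadratic examples show that the limit can be biased (Charles and Konečný, 2021). This leaves a more basic question. *Does the server come to rest at all, and if not, can a better server make it do so?* Analyses based on fixed points or surrogate losses need a positive answer. So does any stopping rule based on the size of the update.

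We measure the update by the pseudo-gradient $G$, the mean server update normalized to equal the true gradient when $E=1$. Our contributions are as follows.

1. We give an explicit surrogate whose gradient matches $G$ to order $(\eta EL)^2\zeta$, with no bound on third derivatives. FedAvg drives $G$ to this level at a dimension-free rate. With minibatches, server decay achieves the analogous bound.
2. We prove that the drift of the server SDE is universal. Given a smooth vector field, three fixed clients reproduce it exactly when $E=2$, and up to relative error $O(\eta E)$ for every $E\ge2$. Limit cycles and chaos therefore persist however small the client rate is.
3. We prove the matching lower bound, which is our main result. Reaching $\|G\|\le c(\eta EL)^2\zeta$ takes $e^{\Omega(d)}$ rounds for any randomized algorithm. With $E=1$, every accuracy is reachable in a dimension-free number of rounds, so a second local step changes the complexity of the problem.
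4. We show that on generic matrix factorization problems FedAvg has no rest point near the minimizers, and that $\|G\|$ stays of order at least $(\eta E)^2$ there.

Section 2 reviews earlier work and Section 3 sets up the server dynamics. Section 4 gives the upper bounds. Section 5 gives universality and the lower bound, and Section 6 treats matrix factorization. All proofs are in Appendix A.

## 2. Related Work

For convex clients, a FedAvg round is nonexpansive and fixed-point theory applies (Malinovsky et al., 2020; Pathak and Wainwright, 2020). For quadratics, FedAvg is exactly gradient descent on a surrogate (Charles and Konečný, 2021). Mangold et al. (2025) and Tang and Peng (2026) expand the stationary bias of the stochastic algorithm. Non-convex analyses such as Karimireddy et al. (2020) bound the gradient of the global loss, and leave open whether the iterates settle.

The closest work is Charles and Rush (2022). They show that the server field need not be a gradient, and give a planar example with periodic orbits. That example uses non-smooth truncated quadratics and many local steps. We use smooth losses, any $E\ge2$ and arbitrarily small steps. We also identify the worst-case size of the non-gradient part and show that no server can overcome it.

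Dandi et al. (2022) and Lim et al. (2025) study implicit regularizers of FedAvg by Taylor expansion. Our surrogate is a non-asymptotic counterpart of these modified losses, and our lower bound shows that its order of accuracy cannot be improved.

The hard instance adapts the hidden-path construction of Hirsch et al. (1989), in the Euclidean form developed by Rubinstein (2016). Those maps are only Lipschitz. We need dimension-free bounds on higher derivatives, so we give a smooth version with a full proof. Hiding the path in random directions is a standard device (see Carmon et al., 2020). Related hardness and universality results are known for games (Daskalakis et al., 2021; Andrade et al., 2021).

## 3. Continuous-Time Formulation

There are $Q$ clients with losses $F^k:\mathbb R^d\to\mathbb R$ and positive weights $p_k$ summing to one. The global loss is $F=\sum_kp_kF^k$. From server weights $w$, client $k$ runs
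$$w_0^k=w,\qquad w_{j+1}^k=w_j^k-\eta\nabla f_j^k(w_j^k),\qquad 0\le j<E,$$
where the minibatch losses $f_j^k$ are drawn independently. Put $\tau=\eta E$ and
$$\hat G(w)=\frac1\tau\Big(w-\sum_kp_kw_E^k\Big),\qquad G(w)=\mathbb E\hat G(w)=\frac1E\sum_kp_k\sum_{j<E}\mathbb E\nabla F^k(w_j^k).$$
With server rates $h_t\in(0,1]$, FedAvg is
$$w_{t+1}=w_t-h_t\tau\hat G(w_t).$$
The drift in the SDE of Overman and Klabjan (2025) is $-\tau G$. With exact gradients, that SDE reduces to $\dot w=-\tau G(w)$. We call a zero of $G$ a *rest point*.

**Assumption 3.1.** Client $k$ draws its minibatch loss $f$ from a fixed distribution with finite support and mean $F^k$. Each $f$ is $C^2$ with $\|\nabla^2f\|\le L$, and $\mathbb E\|\nabla f(w)-\nabla F^k(w)\|^2\le\sigma^2$ for all $w$.

**Assumption 3.2.** We have $F^*=\inf F>-\infty$, and $\sum_kp_k\|\nabla F^k(w)-\nabla F(w)\|^2\le\zeta^2$ for all $w$.

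We write $\bar\zeta=\zeta+\sigma/\sqrt E$. Norms are Euclidean, and derivatives carry the induced operator norms. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

## 4. Convergence Above the Threshold

### 4.1 A surrogate loss

The usual estimate says that $G$ differs from $\nabla F$ by order $\tau L\bar\zeta$. The leading part of this difference is itself a gradient. Let $g_j^k=\nabla F^k(w_j^k)$ and define
$$\Phi(w)=\frac1E\sum_kp_k\sum_{j<E}\mathbb E\Big[F^k(w_j^k)+\frac\eta2(E-1-j)\|g_j^k\|^2\Big].\tag{1}$$

**Theorem 4.1.** *Under Assumptions 3.1 and 3.2, if $\tau L\le1/4$, then for every $w$,*
$$\|\nabla\Phi(w)-G(w)\|\le C(\tau L)^2\big(\|G(w)\|+\bar\zeta\big).$$

*Proof.* See Section A.2.

### 4.2 Convergence rates

**Theorem 4.2.** *There is an absolute constant $c_0>0$ such that the following holds under Assumptions 3.1 and 3.2 when $\tau L\le c_0$. Let $\Delta=F(w_0)-F^*$ and $S_T=\sum_{t<T}h_t$. Then*
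$$\frac1{S_T}\sum_{t<T}h_t\,\mathbb E\|G(w_t)\|^2\le C\left[\frac{\Delta/\tau+\bar\zeta^2}{S_T}+\frac{\tau L\sigma^2\sum_kp_k^2}{E}\cdot\frac{\sum_{t<T}h_t^2}{S_T}+(\tau L)^4\bar\zeta^2\right].$$

*Proof.* See Section A.3.

If $h_t\to0$ and $\sum_th_t=\infty$, only the last term remains in the limit. Taking $\sigma=0$ and $h_t=1$ gives the following statement.

**Corollary 4.3.** *In the setting of Theorem 4.2 with exact gradients, let $\varepsilon\ge C(\tau L)^2\zeta$. Then plain FedAvg visits a point with $\|G\|\le\varepsilon$ within $\lceil C(\Delta/\tau+\zeta^2)/\varepsilon^2\rceil$ rounds.*

## 5. On the Dynamics Below the Threshold

From here on, clients use exact gradients and $E\ge2$. We set
$$\kappa=\frac{(E^2-1)\eta^2}{9}\in\Big[\frac{\tau^2}{12},\frac{\tau^2}9\Big].$$

### 5.1 Universality

**Theorem 5.1.** *Let $v:\mathbb R^n\to\mathbb R^n$ be smooth with compact support. There are three equally weighted smooth client losses on $\{(x,y)\}=\mathbb R^n\times\mathbb R^{n+1}$, independent of $\eta$ and $E$, with average $F=\frac12\|y\|^2$. They satisfy Assumptions 3.1 and 3.2 for some $L_0,\zeta_0$. For each integer $\ell\ge0$ there are $C,\tau_0$ such that, for all $E\ge2$ and $\tau\le\tau_0$:*

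*(a) $G(x,0)=(-\kappa\tilde v(x),0)$, where $\|\tilde v-v\|_{C^\ell}\le C\tau$. If $E=2$, then $\tilde v=v$.*

*(b) $\|G(x,y)-G(x,0)-(0,y)\|\le C\tau\|y\|$ for all $(x,y)$.*

*The constants $L_0,\zeta_0,C,\tau_0$ depend only on $\ell$, on $\|v\|_{C^{\ell+3}}$ and on the radius of the support of $v$. They do not otherwise depend on $n$.*

*Proof.* See Section A.4.

The plane $\{y=0\}$ is thus invariant and attracts every trajectory of the server flow. On it, the flow is $\dot x=\tau\kappa\tilde v(x)$. For $E=2$, FedAvg on this plane is exactly Euler's method for an arbitrary vector field. For general $E$, every behavior of $v$ that survives $C^1$-small perturbations appears at all small client rates. This includes hyperbolic limit cycles and chaotic hyperbolic attractors (Katok and Hasselblatt, 1995).

The discrete algorithm fails to converge for the same reason.

**Corollary 5.2.** *Let $U\subset\mathbb R^n$ be a compact domain with smooth boundary. Suppose $v$ has no zero in $U$ and points strictly inward on $\partial U$. Let $U_0$ be a compact subset of the interior of $U$. There is $c>0$, depending on $v$ and $U$, such that for all small $\tau$, all server schedules and all $w_0\in U_0\times\{\|y\|\le1\}$, the clients of Theorem 5.1 give*
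$$\|G(w_t)\|\ge c\tau^2\quad\text{for every }t.$$
*If $\sum_th_t=\infty$, then $w_t$ does not converge.*

*Proof.* See Section A.5.

An annulus around a planar limit cycle satisfies these hypotheses. The same example shows that no surrogate improves on the order in Theorem 4.1. Along a periodic orbit of the server flow, any $C^1$ function $\Phi'$ satisfies $\oint\langle\nabla\Phi'-G,dw\rangle=\oint\|G\|\,|dw|$. Hence $\|\nabla\Phi'-G\|\ge c\tau^2$ somewhere on the orbit.

### 5.2 No server can do better

One might hope that momentum, adaptivity or extrapolation could find a rest point that FedAvg misses. We therefore allow any randomized algorithm. A *query* names a point $w$. It returns all local iterates of one FedAvg round started at $w$, together with the values and all derivatives of the client losses at $w$.

**Theorem 5.3.** *There are absolute constants $c,C,d_0$ with the following property. Let $d\ge d_0$, $L,\zeta,\eta>0$ and $E\ge2$, with $\tau L\le1$. For every randomized algorithm making at most $e^{cd}$ queries, there are three equally weighted smooth client losses on $\mathbb R^d$, satisfying Assumptions 3.1 and 3.2 with $\sigma=0$, such that:*

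*(a) $F$ is a strongly convex quadratic minimized at $0$;*

*(b) there is a rest point of norm at most $C\zeta/L$;*

*(c) with probability at least $1-e^{-cd}$, the output $\hat w$ satisfies $\|G(\hat w)\|>c(\tau L)^2\zeta$.*

*Proof.* See Sections A.6 and A.7.

Corollary 4.3 and Theorem 5.3 locate the threshold. On these instances with $\tau L\le c_0$, FedAvg started at $0$ reaches $C(\tau L)^2\zeta$ in $O((\tau L)^{-4})$ rounds. Improving the accuracy by an absolute constant factor takes $e^{\Omega(d)}$ rounds. Convexity of the global loss does not help, so the fixed-point analyses of Section 2 rely essentially on their assumptions about individual clients.

## 6. Analysis in the Matrix Factorization Case

The clients above were designed to be hard. The same order of obstruction occurs in a standard problem. Let $Q\ge2$ and $2\le r<m$. For symmetric $m\times m$ matrices $A_k$, consider
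$$F^k(W)=\tfrac14\|WW^\top-A_k\|_F^2,\qquad W\in\mathbb R^{m\times r}.$$
Let $A=\sum_kp_kA_k$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenvectors $u_i$.

**Assumption 6.1.** We have $\lambda_1>\dots>\lambda_r>\max(\lambda_{r+1},0)$. For some $i<j\le r$,
$$u_i^\top\Big(\sum_kp_k(A_k-A)^2\Big)u_j\ne0.$$

For fixed $A$, the last expression is a nonzero polynomial in the deviations $A_k-A$. So the assumption holds for almost every data set whose mean $A$ has at least $r$ positive eigenvalues.

**Theorem 6.2.** *Under Assumption 6.1, there are $\delta,c,\tau_0>0$, depending on the data, such that the following holds for all $E\ge2$ and $\tau\le\tau_0$. The set $\mathcal N=\{F\le F^*+\delta\}$ is invariant under FedAvg, and $\|G\|\ge c\tau^2$ on $\mathcal N$. In particular, FedAvg started in $\mathcal N$ converges for no server schedule with $\sum_th_t=\infty$.*

*Proof.* See Section A.8.

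Here the persistent motion is along the rotations $W\mapsto WO$, which preserve the loss. Drift along symmetry orbits is familiar for non-gradient equivariant flows (Krupa, 1990). The proof computes the drift that local steps create.

## 7. Conclusion

In the worst case over smooth clients, FedAvg acts as a gradient method exactly down to accuracy $\Theta((\eta EL)^2\zeta)$. Below that level, its continuous-time limit can be any flow, and finding a rest point is exponentially hard. Decay of the server rate therefore guarantees convergence neither to a stationary point nor to a biased one.

These results concern whether the server settles. They are consistent with the usual bounds on $\|\nabla F\|$. Our lower bound uses exact gradients, so we have not shown that the term $\sigma/\sqrt E$ in $\bar\zeta$ is necessary. The hard global loss has condition number of order $(\eta EL)^{-2}$, and we leave well-conditioned global losses open.

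## Impact Statement

This work is theoretical. It identifies a limit on stopping rules and server optimizers that treat federated updates as gradients.

## Appendix A. Proofs

### A.1 Estimates for one round

Let $J_j^k=\partial w_j^k/\partial w$, with the minibatches held fixed.

**Lemma A.1.** *Under Assumptions 3.1 and 3.2 with $\tau L\le1/4$, for all $j\le E$:*

1. $(\mathbb E\|w_j^k-w\|^2)^{1/2}\le2\tau(\|\nabla F^k(w)\|+\sigma/\sqrt E)$.
2. $\|G-\nabla F\|\le2\tau L(\|\nabla F\|+\bar\zeta)$, *and hence* $\|\nabla F\|\le2\|G\|+\bar\zeta$.
3. $\|J_j^k-I\|\le2\tau L$, *and $G$ is $2L$-Lipschitz.*
4. $\mathbb E\|\hat G-G\|^2\le4\sigma^2\sum_kp_k^2/E$.

*Proof.* Let $D$ be the maximum over $j$ of the left side of (1). The gradient errors are martingale differences, so
$$D\le\tau\|\nabla F^k(w)\|+\tau LD+\eta\sqrt E\,\sigma.$$
This proves item 1. Item 2 follows from smoothness and $\sum_kp_k\|\nabla F^k\|\le\|\nabla F\|+\zeta$.

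Item 3 follows from $J_{j+1}^k=(I-\eta\nabla^2f_j^k(w_j^k))J_j^k$ and the formula for $G$.

For item 4, let $D'$ be the largest root-mean-square distance between $w_j^k$ and the exact-gradient iterate started at $w$. As above, $D'\le\tau LD'+\eta\sqrt E\,\sigma$. So $w_E^k$ has variance at most $4\eta^2E\sigma^2$, and the clients are independent. ∎

### A.2 Proof of Theorem 4.1

Fix a client and drop its index. Put $K_i=J_i^\top\nabla^2f_i(w_i)$, so that $J_j^\top=I-\eta\sum_{i<j}K_i$. The chain rule gives
$$\nabla_w\sum_{j<E}F^k(w_j)=\sum_{j<E}g_j-\eta\sum_{i<j<E}K_ig_j.$$
The minibatch $f_i$ is independent of $(w_i,J_i)$. Therefore
$$\nabla_w\,\mathbb E\,\tfrac12\|g_i\|^2=\mathbb E\big[J_i^\top\nabla^2F^k(w_i)g_i\big]=\mathbb E[K_ig_i].$$
There are $E-1-i$ indices $j$ with $i<j<E$. Differentiating (1) thus gives the exact identity
$$\nabla\Phi-G=\frac\eta E\sum_kp_k\sum_{i<j<E}\mathbb E\big[K_i^k(g_i^k-g_j^k)\big].\tag{2}$$
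By Lemma A.1, $\|K_i^k\|\le2L$ and $\mathbb E\|g_i^k-g_j^k\|\le4\tau L(\|\nabla F^k(w)\|+\sigma/\sqrt E)$. So the right side of (2) has norm at most $4(\tau L)^2(\|\nabla F\|+\bar\zeta)$. Item 2 of the lemma completes the proof. ∎

### A.3 Proof of Theorem 4.2

Smoothness and item 1 of Lemma A.1 give $|\Phi-F|\le C\tau(\|\nabla F\|^2+\bar\zeta^2)$. Also $\|\nabla F\|^2\le2L(F-F^*)$. For small $c_0$, it follows that
$$\inf\Phi\ge F^*-C\tau\bar\zeta^2,\qquad\Phi(w_0)-\inf\Phi\le2\Delta+C\tau\bar\zeta^2.\tag{3}$$

The gradient of $\Phi$ need not be Lipschitz. As in Davis and Drusvyatskiy (2019), we use a Moreau envelope,
$$\Psi(w)=\min_{w'}\big\{\Phi(w')+10L\|w'-w\|^2\big\}.$$
The minimum is attained, and $\inf\Phi\le\Psi\le\Phi$. Fix $w$, let $\bar w$ be a minimizer, and put $q=20L(w-\bar w)=\nabla\Phi(\bar w)$.

Since $G$ is $2L$-Lipschitz, $\|G(\bar w)-G(w)\|\le\|q\|/10$. Theorem 4.1 at $\bar w$ gives
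$$\|q-G(w)\|\le\tfrac1{10}\|q\|+C(\tau L)^2\big(\|G(w)\|+\|q\|+\bar\zeta\big).$$
For small $c_0$, this yields $\|q-G(w)\|\le\frac14\|G(w)\|+C(\tau L)^2\bar\zeta$. Hence
$$\langle q,G(w)\rangle\ge\tfrac12\|G(w)\|^2-C(\tau L)^4\bar\zeta^2.$$

Using $\bar w$ as a candidate in the definition of $\Psi(w^+)$ shows that, for every $w^+$,
$$\Psi(w^+)\le\Psi(w)+\langle q,w^+-w\rangle+10L\|w^+-w\|^2.$$
Take $w^+=w-h\tau\hat G(w)$ and $c_0\le1/40$. By item 4 of Lemma A.1,
$$\mathbb E\Psi(w^+)\le\Psi(w)-\frac{h\tau}4\|G(w)\|^2+Ch\tau(\tau L)^4\bar\zeta^2+40h^2\tau^2L\,\frac{\sigma^2\sum_kp_k^2}E.$$
Sum over the rounds, apply (3), and divide by $\tau S_T/4$. ∎

### A.4 Proof of Theorem 5.1

**Construction.** Define $a,b:\mathbb R^n\to\mathbb R^{n+1}$ by
$$a(x)=\frac{(x,1)}{\sqrt{1+\|x\|^2}},\qquad b(x)=\sqrt{1+\|x\|^2}\,\big(v(x),-\langle x,v(x)\rangle\big).$$
Then $\|a\|=1$ and $\langle a,b\rangle=0$. Direct differentiation gives $Da^\top b=v$. Differentiating the two constraints, we obtain
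$$Da^\top a=0,\qquad Da^\top b=v,\qquad Db^\top a=-v.\tag{4}$$

Fix a smooth function $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[4,\infty)$. With $F=\frac12\|y\|^2$, let
$$F^{1},F^{2}=F+\chi(\|y\|^2)\,\langle y,a(x)\rangle\big(\langle y,b(x)\rangle\pm1\big),$$
$$F^3=F-2\chi(\|y\|^2)\,\langle y,a(x)\rangle\langle y,b(x)\rangle,$$
where $F^1$ takes the plus sign. The average of the three losses is $F$.

The functions $F^k-F$ are built from inner products and fixed smooth scalar functions, and they vanish for $\|y\|\ge2$. Their derivatives up to order $\ell+3$ are therefore bounded in terms of the stated quantities alone. This gives $L_0$ and $\zeta_0$.

**Part (a).** Start a round at $(x,0)$. Client 3 has zero gradient there and does not move. The reflection $y\mapsto-y$ exchanges clients 1 and 2. So the $y$-component of $G(x,0)$ vanishes, and it suffices to follow client 1. While $\|y_j\|\le1$, its steps are
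$$x_{j+1}=x_j-\eta\big[(1+\langle y_j,b\rangle)Da^\top y_j+\langle y_j,a\rangle Db^\top y_j\big],\tag{5}$$
$$y_{j+1}=y_j-\eta\big[a+y_j+\langle y_j,a\rangle b+\langle y_j,b\rangle a\big],\tag{6}$$
with $a,b$ and their derivatives evaluated at $x_j$.

Write $O(\tau^i)$ for a function of the starting point $x$ whose $C^\ell$ norm is at most $C\tau^i$, uniformly in $j\le E$. Differentiating the recursion and applying the discrete Gronwall inequality, one order at a time, gives $(x_j-x,y_j)=O(\tau)$. In particular $\|y_j\|\le1$ for small $\tau$.

The bracket in (5) is then $O(\tau)$, so $x_j-x=O(\tau^2)$. We may thus evaluate $a,b,Da,Db$ at $x$ instead of $x_j$, at a cost of $O(\tau^2)$. Summing (6) gives $y_j=-j\eta a+O(\tau^2)$. Inserting this in (6) and summing again gives
$$y_j=-j\eta\,a+\binom j2\eta^2(a+b)+O(\tau^3).$$
By (4), the bracket in (5) equals
$$\Big(\binom j2-j^2\Big)\eta^2v+O(\tau^3)=-\binom{j+1}2\eta^2v+O(\tau^3).$$
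Now $\sum_{j<E}\binom{j+1}2=E(E^2-1)/6$, and clients 1 and 2 have total weight $2/3$. So the $x$-component of $G(x,0)$ is $-\kappa v+O(\tau^3)$.

If $E=2$, then $x_1=x$ and $y_1=-\eta a(x)$. The bracket in (5) is exactly $0$ for $j=0$ and $-\eta^2v$ for $j=1$, so there is no error term.

**Part (b).** Suppose $\|y\|\le1$. We have
$$DG(w)=\frac1{3E}\sum_{k}\sum_{j<E}\nabla^2F^k(w_j^k)J_j^k.$$
Lemma A.1 gives $\|w_j^k-w\|+\|J_j^k-I\|\le C\tau$, and the third derivatives of $F^k$ are bounded. Hence $\|DG-\nabla^2F\|\le C\tau$. Integrating from $(x,0)$ to $(x,y)$ proves (b).

If $\|y\|\ge1$, apply item 2 of Lemma A.1 at both points. The total error is at most $C\tau(1+\|y\|)\le2C\tau\|y\|$. ∎

### A.5 Proof of Corollary 5.2

Write $w_t=(x_t,y_t)$. For small $\tau$, Theorem 5.1 gives
$$\|y_{t+1}\|\le(1-h_t\tau/2)\|y_t\|,\qquad x_{t+1}=x_t+h_t\tau\big[\kappa v(x_t)+O(\tau^3+\tau\|y_t\|)\big].$$
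The first inequality implies $\sum_th_t\tau\|y_t\|\le2$. It also shows that the rounds with $\|y_t\|>\tau^2$ satisfy $\sum h_t\tau\le4\log(1/\tau)+1$. During these rounds, $x_t$ moves a total distance $O(\tau)$ and stays in $U$.

Afterwards each step is $h_t\tau\kappa(v(x_t)+O(\tau))$. Near $\partial U$ such a step points inward, and elsewhere it is too short to leave $U$. So $x_t\in U$ for all $t$.

On $U\times\mathbb R^{n+1}$, Theorem 5.1 gives $\|G\|\ge\frac12\kappa\min_U\|v\|-C\tau^3\ge c\tau^2$. If $w_t$ converged, then $G(w_t)$ would tend to a nonzero vector. This contradicts the convergence of $\sum_th_tG(w_t)$ when $\sum_th_t=\infty$. ∎

### A.6 A smooth field with a hidden fixed point

Let $N\ge10$. Call unit vectors $e_1,\dots,e_{N+2}\in\mathbb R^n$ *spread* if $|\langle e_i,e_j\rangle|\le1/10$ for $i\ne j$. For such vectors, any real coefficients $\xi_i$ with at most six nonzero entries satisfy
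$$\Big\|\sum_i\xi_ie_i\Big\|^2\ge\frac12\sum_i\xi_i^2.\tag{7}$$

Let $P(s)=se_1$ for $s\le1$, let $P(i)=e_i$ for integers $i\ge1$, and interpolate linearly. Let $\gamma$ be the convolution of $P$ with a fixed smooth, even probability density supported in $[-\frac12,\frac12]$. We consider $\gamma$ on $I=[-4,N+1]$.

**Lemma A.2.** *There are absolute constants $c,C>0$ and $\rho\in(0,1/100]$ such that every spread sequence defines a smooth field $v_N$ with the following properties.*

1. *$v_N$ is supported in $\{\|x\|<3\}$, and $\|v_N\|_{C^3}\le C$.*
2. *$\|x-v_N(x)\|\ge c$ whenever $\operatorname{dist}(x,\gamma([N-2,N+1]))\ge\rho$.*
3. *For $10\le N'\le N$, let $v_{N'}$ be the field defined by $e_1,\dots,e_{N'+2}$. Then $v_{N'}(x)=v_N(x)$ whenever $\operatorname{dist}(x,\gamma([N'-2,N+1]))\ge\rho$.*

*Proof.* **The curve.** Write $\gamma(s)=\sum_i\xi_i(s)e_i$, with the coefficients given by the construction. They have the following properties.

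- For $s\le\frac12$, we have $\gamma(s)=se_1$.
- For $s\ge\frac12$, the coefficients are nonnegative and vanish unless $|i-s|<\frac32$.
- For all $s$, we have $\sum_ii\,\xi_i(s)=s$.
- The sum $\sum_i\xi_i(s)$ is nondecreasing. It equals $\frac12$ at $s=\frac12$ and equals $1$ for $s\ge\frac32$.

Each derivative of $\gamma$ is bounded by an absolute constant.

We claim that
$$\|\gamma(s)-\gamma(s')\|\ge c\min(|s-s'|,1),\qquad\text{and hence}\quad\|\gamma'\|\ge c.\tag{8}$$
Suppose $0<s'-s\le8$. Put $i_0=\lfloor s\rfloor$ if $s\ge\frac32$, and $i_0=0$ otherwise. Then
$$s'-s=\sum_i(i-i_0)\big(\xi_i(s')-\xi_i(s)\big).$$
At most six terms are nonzero, and each has $|i-i_0|\le11$. So (7) gives the claim. If $s'-s>8$, the two coefficient vectors have disjoint supports and $\sum_i\xi_i(s')^2\ge1/3$. Again (7) applies.

We also claim that
$$\|(1-\lambda)\gamma(s)+\lambda\gamma'(s)\|\ge c\qquad\text{for }s\ge\tfrac12,\ \lambda\in[0,1].\tag{9}$$
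This vector has at most three nonzero coefficients, and their sum is at least $(1-\lambda)/2$. By (7), its norm is at least $c(1-\lambda)$. By (8) and $\|\gamma(s)\|\le1$, its norm is also at least $c\lambda-(1-\lambda)$. These two bounds give (9).

**The tube.** Let $\mathcal T=\{x:\operatorname{dist}(x,\gamma(I))<\rho\}$ and fix $x\in\mathcal T$. By (8), all parameters $s$ with $\|x-\gamma(s)\|<\rho$ lie in an interval of length $C\rho$. For small $\rho$, the function $s\mapsto\frac12\|x-\gamma(s)\|^2$ has second derivative at least $c$ on this interval. So the nearest parameter $s=s(x)$ is unique and depends continuously on $x$.

Put $z=x-\gamma(s)$. Where $s$ is interior to $I$, we have $z\perp\gamma'(s)$, and the implicit function theorem gives
$$\nabla s=\frac{\gamma'(s)}{\|\gamma'(s)\|^2-\langle z,\gamma''(s)\rangle}.$$
Differentiating this formula bounds each derivative of $s$ and $z$ by an absolute constant.

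**The field.** Fix three smooth cutoffs:

- $\alpha$ equals $-1$ on $[0,\frac14]$ and $1$ on $[\frac12,\infty)$;
- $\beta$ takes values in $[0,1]$, and equals $1$ on $[0,\frac12]$ and $0$ on $[\frac34,\infty)$;
- $\vartheta$ takes values in $[0,1]$, and equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

On $\mathcal T$, set
$$\lambda=\vartheta(s+2)\,\vartheta(N-1-s)\,\beta(\|z\|/\rho),\qquad v_N(x)=\lambda\big(\gamma(s)-\alpha(\|z\|/\rho)\gamma'(s)\big).$$
Set $v_N=0$ outside $\mathcal T$. The field vanishes unless $s\in[-2,N-1]$ and $\|z\|\le3\rho/4$. It is therefore smooth, and item 1 holds.

For item 3, either $x\notin\mathcal T$ and both fields vanish, or $s(x)<N'-2$. In the second case both constructions use the same nearest point and the same value of $\lambda$.

For item 2, put $u=x-v_N(x)$. Outside $\mathcal T$, we have $\|u\|=\|x\|\ge\rho$ because $\gamma(0)=0$. Inside $\mathcal T$, the hypothesis gives $s<N-2$, and
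$$u=z+(1-\lambda)\gamma+\lambda\alpha\gamma'.$$
There are four cases.

- **$s\le-2$.** Here $u=x$ and $\|x\|\ge1$.
- **$-2<s\le\frac12$.** Here $u=z+((1-\lambda)s+\lambda\alpha)e_1$ with $z\perp e_1$. If $\|z\|\ge\rho/4$, we are done. Otherwise $\alpha=-1$, and either $\lambda=1$ or $s\le-1$. The coefficient of $e_1$ is then at most $-1$.
- **$s>\frac12$ and $\|z\|\le\rho/2$.** Here $u=z+\alpha\gamma'$ is an orthogonal sum. Either $\|z\|\ge\rho/4$, or $\alpha=-1$ and (8) applies.
- **$s>\frac12$ and $\|z\|>\rho/2$.** Here $\alpha=1$, and (9) gives $\|u\|\ge c-\rho$.

Taking $\rho$ to be a small absolute constant proves item 2. ∎

### A.7 Proof of Theorem 5.3

**Step 1: the instance.** Assume $d=2n+1$. For even $d$, append one coordinate $y'$ and add $\frac12y'^2$ to every loss. This changes none of the conclusions below.

Apply Theorem 5.1 with $\ell=0$ to $v=v_N$. By Lemma A.2, all its constants are absolute. Add $\frac\kappa2\|x\|^2$ to each client loss, and call the new pseudo-gradient $G^+$. The global loss becomes the strongly convex quadratic $\frac\kappa2\|x\|^2+\frac12\|y\|^2$. We enlarge $L_0$ by one, and for now assume that $\tau$ is below a small absolute constant $\tau_0$.

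The $x$-gradient of each new loss has norm at most $C+\kappa\|x\|$. So the local iterates from any point $(x,y)$ satisfy
$$\|x_j-x\|\le C\tau(1+\|x\|).\tag{10}$$
By Gronwall's inequality, the added term moves each local iterate by at most $C\tau\kappa(1+\|x\|)$. Hence
$$\|G^+(x,y)-G(x,y)-(\kappa x,0)\|\le C\tau\kappa(1+\|x\|).$$
Put $u(x)=x-v_N(x)$. Since $v_N$ is bounded, Theorem 5.1 now gives
$$\big\|G^+(x,y)-(\kappa u(x),y)\big\|\le C\tau\big(\kappa+\kappa\|u(x)\|+\|y\|\big).\tag{11}$$
For small $\tau_0$, it follows that
$$\|G^+(x,y)\|\ge\kappa\big(\tfrac12\|u(x)\|-C\tau\big).\tag{12}$$

By the reflection symmetry, $G^+(x,0)$ has no $y$-component. On the sphere $\|x\|=4$ we have $u(x)=x$, so (11) shows that $G^+(x,0)$ points outward. By Brouwer's theorem, $G^+$ has a zero with $y=0$ and $\|x\|\le4$.

**Step 2: what a query reveals.** A query at $(x,y)$ can be answered from the restriction of $v_N$ to the open ball $B(x,\rho)$. Indeed, if $\|x\|\le4$, then (10) keeps the local $x$-iterates in this ball when $\tau_0$ is small. If $\|x\|>4$, it keeps them in $\{\|x\|>3\}$, where $v_N=0$. We may therefore give the algorithm this entire restriction.

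**Step 3: the end of the curve stays hidden.** Suppose the algorithm makes $T\le e^{n/3200}$ queries, and regard its output as query $T+1$. Let $N=10(T+1)$. Draw $e_1,\dots,e_{N+2}$ independently and uniformly from the unit sphere.

Consider a simulated run in which query $t$ is answered using $v_{10t}$. If $e_1,\dots,e_{10t+2}$ are not spread, we use the zero field. Let $x^{(t)}$ be the $x$-component of query $t$ in this run. It depends only on the algorithm's randomness and on the vectors $e_i$ with $i\le10t-8$.

Let $\mathcal E$ be the event that the whole sequence is spread and that
$$|\langle x^{(t)},e_i\rangle|\le\|x^{(t)}\|/20\qquad\text{for all }t\le T+1\text{ and }i>10t-8.$$
For a uniform unit vector $e$ and a fixed $x$, we have $\mathbb P(|\langle x,e\rangle|>\delta\|x\|)\le2e^{-n\delta^2/2}$ (Ball, 1997, Lemma 2.2). A union bound gives
$$\mathbb P(\mathcal E^c)\le CN^2e^{-n/800}\le Ce^{-n/1600}.$$

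Assume $\mathcal E$ holds, and let $s\ge10t-2$. Then $\gamma(s)$ is a convex combination of at most three vectors $e_i$, all with $i>10t-8$. By (7), $\frac16\le\|\gamma(s)\|^2\le1$. If $\|x^{(t)}-\gamma(s)\|\le2\rho$, we would get
$$\tfrac16-2\rho\le\langle x^{(t)},\gamma(s)\rangle\le\tfrac1{20}(1+2\rho),$$
which is false for $\rho\le1/100$. So $x^{(t)}$ is farther than $2\rho$ from $\gamma([10t-2,N+1])$.

By item 3 of Lemma A.2, $v_{10t}=v_N$ on $B(x^{(t)},\rho)$. By induction on $t$, the simulated run equals the true run. For $t=T+1$, item 2 of the lemma gives $\|u(x^{(T+1)})\|\ge c$. For small $\tau_0$, (12) then shows that the output satisfies $\|G^+\|>c\tau^2$.

For large $n$, the sequence is spread with probability at least $1/2$. Averaging over spread sequences, we find a fixed one for which the output satisfies $\|G^+\|>c\tau^2$ except with probability $Ce^{-n/1600}$.

**Step 4: scaling.** Now let $L,\zeta,\eta,E$ be as in the theorem. Put
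$$\nu=L\min(1/L_0,\tau_0),\qquad R=\frac{\zeta}{\nu\zeta_0}.$$
Build the instance above for client rate $\nu\eta$. This is allowed because $\nu\tau\le\tau_0$. Replace each loss $f$ by $\nu R^2f(\cdot/R)$.

The new losses are $L$-smooth and have heterogeneity at most $\zeta$. A round on them with rate $\eta$ is the $R$-fold dilation of a round on the old losses with rate $\nu\eta$. Their pseudo-gradient is therefore $\nu R\,G^+(\cdot/R)$. It has a zero of norm at most $4R\le C\zeta/L$. The lower bound at the output becomes
$$\nu R\cdot c(\nu\tau)^2\ge c'(\tau L)^2\zeta$$
for an absolute constant $c'>0$. ∎

### A.8 Proof of Theorem 6.2

In this proof, constants may depend on the data. We work on bounded sets, where all derivatives of the losses are bounded. Let $g_k$ and $H_k$ be the gradient and Hessian of $F^k$ at $W$:
$$g_k=(WW^\top-A_k)W,\qquad H_kX=(WW^\top-A_k)X+XW^\top W+WX^\top W.$$

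In (2), we have $K_i^k=H_k+O(\tau)$ and $g_i^k-g_j^k=(j-i)\eta H_kg_k+O(\tau^2)$. Since $\sum_{i<j<E}(j-i)=E(E^2-1)/6$,
$$\nabla\Phi-G=\tfrac32\kappa\sum_kp_kH_k^2g_k+O(\tau^3).$$

The losses are invariant under $W\mapsto WO$ for orthogonal $O$. So are $\Phi$ and $\|G\|$. For a skew-symmetric $r\times r$ matrix $\Omega$, differentiating these symmetries gives $\langle\nabla\Phi,W\Omega\rangle=0$ and $H_k(W\Omega)=g_k\Omega$. Therefore
$$\langle G(W),W\Omega\rangle=-\tfrac32\kappa\sum_kp_k\langle g_k\Omega,H_kg_k\rangle+O(\tau^3).\tag{13}$$

Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$ and $W_*=(u_1,\dots,u_r)\Lambda^{1/2}$. By the Eckart–Young theorem, the minimizers of $F$ are the matrices $W_*O$. At $W_*$, we have $g_k=-(A_k-A)W_*$, so $g_k^\top W_*$ is symmetric.

The trace of $\Omega^\top$ times a symmetric matrix is zero. So the first and third terms of $H_k$ contribute nothing to (13) at $W_*$, and
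$$\sum_kp_k\langle g_k\Omega,H_kg_k\rangle=\operatorname{tr}(\Omega^\top\Gamma\Lambda),\qquad\Gamma=W_*^\top\Big(\sum_kp_k(A_k-A)^2\Big)W_*.$$
Take $i,j$ from Assumption 6.1. Let $\Omega_{ij}=1=-\Omega_{ji}$, with all other entries zero. The trace equals $\Gamma_{ij}(\lambda_j-\lambda_i)$, which is nonzero.

By continuity and (13), $\|G\|\ge c\tau^2$ on a fixed neighborhood of $W_*$ for all small $\tau$. By invariance, the same holds on a neighborhood of all the minimizers. Since $F$ is coercive, this neighborhood contains $\mathcal N$ when $\delta$ is small.

A polynomial has finitely many critical values. We may therefore choose $\delta$ so that $\|\nabla F\|\ge c$ on $\{F^*+\delta/2\le F\le F^*+\delta\}$. On that set $G=\nabla F+O(\tau)$, so a round decreases $F$ for small $\tau$. On the rest of $\mathcal N$, a round changes $F$ by $O(\tau)$. Hence $\mathcal N$ is invariant. Non-convergence follows as at the end of Section A.5. ∎
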